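\documentclass[11pt, a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\GL}{\mathrm{GL}}

\title{Fixed points of discrete networks, positive feedback,\\ and the size of the alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A network over $s$ letters defined on a signed digraph $D$ has at most $s^{k^+}$ fixed points, where $k^+$ is the least number of vertices meeting all non-negative cycles of $D$. We prove a converse for every fixed $s \ge 5$: the networks on a class of signed digraphs have boundedly many fixed points if and only if $k^+$ is bounded on that class. The proof combines a construction that turns overlapping cycles into fixed points with a theorem of Gorsky, Kawarabayashi, Kreutzer and Wiederrecht on even cycles. We then show that the converse fails for Boolean networks. For every $r$, there is a signed digraph whose Boolean networks have at most two fixed points, and which carries a network with at least $s^r$ fixed points for every $s \ge 3$. Finally, for fixed $n \ge 5$ and large $s$, we prove that the maximum number of fixed points on the positive clique with $n$ vertices is $s^{n-3+o(1)}$. This answers a question of Gadouleau, Richard and Riis.
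\end{abstract}

\section{Introduction} \label{sec:intro}

A network is a function $f : A^n \to A^n$, where $A$ is a finite ordered alphabet with $s$ letters. Boolean networks ($s=2$) and multivalued networks ($s \ge 3$) are standard models of gene regulation \cite{Kau69, TD90}, in which a letter is a level of expression and a fixed point is a stable state of the cell. Experiments usually reveal only which genes activate or inhibit which others. This information forms a signed digraph $D$, and one wants to know how many fixed points it allows. We write $\phi(D,s)$ for the maximum number of fixed points of a network whose signed interaction graph is a subgraph of $D$. In network coding, $g(D,s) = \log_s \phi(D,s)$ is called the guessing number \cite{Rii07, GRR15}.

Thomas's rule says that there cannot be two fixed points without a positive cycle \cite{RC07}. Its quantitative form is the feedback bound of Aracena \cite{Ara08} and Richard \cite{Ric09}, namely $g(D,s) \le k^+$, where $k^+$ is the least number of vertices meeting all non-negative cycles. In the other direction, $c^+$ disjoint non-negative cycles give $g(D,s) \ge c^+$. If $D$ is unsigned or all its arcs are positive, then $k^+$ is bounded by a function of $c^+$, by the theorem of Reed, Robertson, Seymour and Thomas \cite{RRST96}. With both signs, $k^+$ can be arbitrarily large while $c^+ = 1$ \cite{GKKW24}. The two bounds then do not even tell us whether the number of fixed points is bounded.

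Gadouleau, Richard and Riis \cite{GRR15} addressed this gap with tools from coding theory. Their general lower bounds depend on the in-degrees of $D$. They also noticed that signs change the way in which $g(D,s)$ depends on $s$, and they asked for its limit on the positive clique. The Boolean feedback bound was later refined by Aracena, Richard and Salinas \cite{ARS17} and by Richard \cite{Ric18}. To our knowledge, the converse question has remained open: does a large value of $k^+$ force a large value of $\phi(D,s)$?

We show that the answer depends on the alphabet. It is yes for every fixed $s \ge 5$ (Theorem \ref{th:converse}). Over such an alphabet, $k^+$ and the maximum number of fixed points are each bounded by a function of the other, for all signed digraphs. For $s \ge 7$, this remains true if the interaction graph must be exactly $D$. The new ingredient is Theorem \ref{th:packing}: if no vertex lies on more than $s-1$ of $m$ given non-negative cycles, then $\phi(D,s) \ge m+1$. The cycles themselves are supplied by the deep quarter-integral packing theorem of Gorsky, Kawarabayashi, Kreutzer and Wiederrecht \cite{GKKW24}. We do not settle the general converse for $s = 3$ and $s = 4$.

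For $s=2$ the answer is no. For every $r$, Theorem \ref{th:boolean} gives a signed digraph with
\[
	g(D,2) = 1 \qquad \text{and} \qquad g(D,s) \ge r \quad \text{for all } s \ge 3.
\]
Hence all the Boolean models of a regulatory graph may be at most bistable although a ternary model has arbitrarily many stable states. Richard \cite{Ric18} gave digraphs with large $k^+$ such that every Boolean network with exactly that interaction graph has at most one fixed point. Those digraphs have many disjoint positive cycles, so their guessing number $g(D,2)$ is large. In our examples, deleting arcs does not help.

We then turn to positive digraphs over large alphabets. Theorem \ref{th:clique} shows that $g(K_n^+,s)$ tends to $n-3$ for every $n \ge 5$, which answers Question 2 of \cite{GRR15}. By the same method, a positive digraph either satisfies $c^+ = k^+$ or asymptotically misses the feedback bound by at least one (Theorem \ref{th:gap}).

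Section \ref{sec:converse} contains the definitions, the construction from overlapping cycles and the converse of the feedback bound. Section \ref{sec:cylinder} separates the Boolean alphabet from all others. Section \ref{sec:positive} deals with positive digraphs, and Section \ref{sec:comparison} compares the different alphabets.

\section{Overlapping cycles in a signed digraph} \label{sec:converse}

\subsection{Signed digraphs and their fixed points}

We mostly follow the notation of \cite{GRR15}. A {\bf signed digraph} is a triple $D = (V,E,\lambda)$ with $\lambda : E \to \{-1,0,1\}$; loops are allowed. It is {\bf unate} if no arc has sign $0$, and {\bf positive} if every arc has sign $1$. The in-neighbourhood $N(i)$ of a vertex splits into $N^+(i)$, $N^-(i)$ and $N^0(i)$ according to the signs of the arcs. Cycles are directed and have no repeated vertex. A cycle is {\bf non-negative} if the product of its signs is $0$ or $1$. The parameters $c^+$ and $k^+$ are the maximum number of disjoint non-negative cycles and the minimum number of vertices meeting all of them.

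Let $[s] = \{0,\dots,s-1\}$, where $s \ge 2$. The set $F(D,s)$ of {\bf networks on $D$} consists of the maps $f : [s]^V \to [s]^V$ such that each $f_i$ depends only on the variables in $N(i)$, is non-decreasing in those in $N^+(i)$, and is non-increasing in those in $N^-(i)$. The interaction graph of $f$ is {\bf exactly} $D$ if moreover $f_i$ depends essentially on every variable in $N(i)$ and is neither non-decreasing nor non-increasing in any variable in $N^0(i)$. We set
\[
	\phi(D,s) = \max_{f \in F(D,s)} |\Fix(f)|, \qquad g(D,s) = \log_s \phi(D,s).
\]
The bounds recalled in the introduction (see \cite{Ric09, GRR15}) read
\begin{equation} \label{eq:old}
	c^+ \le g(D,s) \le k^+.
\end{equation}

Write $x \le_i y$ if $x_j \le y_j$ on $N^+(i)$, $x_j \ge y_j$ on $N^-(i)$ and $x_j = y_j$ on $N^0(i)$. Sets of fixed points are characterised by a condition on pairs.

\begin{lemma}[{\cite[Proposition 1 and Theorem 1]{GRR15}}] \label{lem:pairs}
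A non-empty set $Z \subseteq [s]^V$ is contained in $\Fix(f)$ for some $f \in F(D,s)$ if and only if $x \le_i y$ implies $x_i \le y_i$ for all $x,y \in Z$ and $i \in V$.
\end{lemma}

In particular, if $D$ is unate and $x,y$ are fixed by the same network, then
\begin{equation} \label{eq:support}
	x_i > y_i \quad \Longrightarrow \quad \lambda(j,i)(x_j - y_j) > 0 \text{ for some } j \in N(i).
\end{equation}
Call a set of vertices {\bf supported} if each of its members has an in-neighbour in it. A non-empty supported set contains a cycle. If $D$ is positive, then \eqref{eq:support} says that $\{i : x_i > y_i\}$ is supported. Two incomparable fixed points then yield two disjoint cycles among the vertices where they differ.

\subsection{A lower bound from overlapping cycles}

\begin{definition}
A {\bf $\kappa$-packing} of $D$ is a list of non-negative cycles, with repetitions allowed, such that every vertex lies on at most $\kappa$ members of the list. The maximum length of a $\kappa$-packing is denoted by $c^+_\kappa$.
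\end{definition}

Without signs, overlapping cycles are used by splitting each letter into digits, one for each cycle through the vertex (see \cite{Gad20}). This fails with signs, because only the leading digit is a monotone function of the letter. Instead we rank the cycles, and let each vertex report only the highest cycle that is active there. Ranked disjoint cycles were used for monotone Boolean networks in \cite{ARS17}. Here the cycles may meet, and they may disagree at a common vertex about which direction means ``active''.

\begin{theorem} \label{th:packing}
For every signed digraph $D$ and every $s \ge 2$, we have $\phi(D,s) \ge c^+_{s-1} + 1$.
\end{theorem}

\begin{proof}
Let $C_1,\dots,C_m$ be an $(s-1)$-packing. As $C_a$ is non-negative, there is a map $\epsilon_a$ from its vertices to $\{-1,1\}$ such that
\begin{equation} \label{eq:polarity}
	\epsilon_a(j)\epsilon_a(i) = \lambda(j,i) \quad \text{for every arc $(j,i)$ of $C_a$ with non-zero sign.}
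\end{equation}
Give the vertex $i$ the alphabet
\[
	A_i = \{0\} \cup \{a\,\epsilon_a(i) : i \in C_a\} \subseteq \Z.
\]
Since $|A_i| \le s$, there is an increasing injection $\iota_i : A_i \to [s]$ with a non-decreasing left inverse $\rho_i$. It therefore suffices to construct a map $f$ on $\prod_i A_i$ which respects the arcs and signs of $D$ and has $m+1$ fixed points, and then to take $\iota \circ f \circ \rho$.

Let $i \in C_a$ and let $j$ be the predecessor of $i$ on $C_a$. We say that $a$ is {\em active at $i$} in the state $x$ if $\epsilon_a(j) x_j \ge a$. Define
\[
	f_i(x) = \begin{cases}
	a\,\epsilon_a(i) & \text{if $a$ is the largest index active at $i$},\\
	0 & \text{if no index is active at $i$}.
	\end{cases}
\]
Clearly $f_i$ depends only on the variables in $N(i)$. Adding $a$ to the set of active indices either leaves the value of $f_i$ unchanged, or replaces a value of absolute value less than $a$ by $a\,\epsilon_a(i)$. So it moves $f_i$ weakly in the direction $\epsilon_a(i)$. Now let $(j,i)$ be an arc with non-zero sign, and increase $x_j$. Only the indices of cycles using this arc are affected. Those with $\epsilon_a(j) = 1$ can only become active, and those with $\epsilon_a(j) = -1$ can only become inactive. If we make these changes one at a time, each moves $f_i$ weakly in the direction $\epsilon_a(j)\epsilon_a(i)$. By \eqref{eq:polarity}, $f$ respects the signs of $D$.

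The zero state is fixed. For each $1 \le b \le m$, we now construct a fixed point $x$ with $\max_i |x_i| = b$. First assign $x_i = b\,\epsilon_b(i)$ for all $i \in C_b$. Then perform rounds $a = b-1, \dots, 1$ in this order. In round $a$, do nothing if $C_a$ has no assigned vertex. Otherwise the unassigned vertices of $C_a$ form maximal subpaths, each preceded on $C_a$ by an assigned vertex $j$. If $\epsilon_a(j) x_j > 0$, assign $x_i = a\,\epsilon_a(i)$ along the whole subpath; if not, leave the subpath unassigned. After the last round, assign $0$ to all remaining vertices.

To prove that $f(x) = x$, it is enough to check the following: if $i \in C_a$ and $a \ge |x_i|$, then $a$ is active at $i$ if and only if $a = |x_i|$. This is clear for $a \ge b$. Let $a < b$, so that $i$ is unassigned at the start of round $a$, and let $j$ be its predecessor on $C_a$.
\begin{itemize}
	\item Suppose that $j$ is assigned before round $a$. Then $|x_j| > a$. Hence $a$ is active at $i$ if and only if $\epsilon_a(j)x_j > 0$, which is precisely when $i$ is assigned in round $a$.
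	\item Suppose that $j$ is unassigned at the start of round $a$. Then this round assigns both $i$ and $j$ or neither. In the first case $\epsilon_a(j) x_j = a = |x_i|$, and in the second case $|x_j| < a$ and $|x_i| < a$. \qedhere
\end{itemize}
\end{proof}

The bound is attained for every $s$ on a whole class of digraphs.

\begin{proposition} \label{prop:tight}
If $D$ is positive and has no two disjoint cycles, then $\phi(D,s) = c^+_{s-1} + 1$.
\end{proposition}

\begin{proof}
Any two fixed points of a network on $D$ are comparable, so the fixed points form a chain $x^0 < \dots < x^m$. Each set $\{i : x^a_i > x^{a-1}_i\}$ contains a cycle, and each vertex belongs to at most $s-1$ of these sets. Hence $m \le c^+_{s-1}$.
\end{proof}

\begin{example}
Let $K_n^+$ be the positive complete digraph on $n$ vertices, without loops. Every cycle of $K_3^+$ uses at least two vertices, and taking the three cycles of length two in turn gives $c^+_\kappa = \lfloor 3\kappa/2 \rfloor$. We recover the formula $\phi(K_3^+,s) = \lfloor 3(s-1)/2 \rfloor + 1$ of \cite{GRR15}.
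\end{example}

\subsection{The converse of the feedback bound}

We use the following result.

\begin{theorem}[{Gorsky, Kawarabayashi, Kreutzer and Wiederrecht \cite[Theorem 1.1]{GKKW24}}] \label{th:GKKW}
There is a computable function $h : \N \to \N$ with the following property. For every $m$, every digraph contains either $m$ cycles of even length such that each vertex lies on at most four of them, or a set of at most $h(m)$ vertices meeting all cycles of even length.
\end{theorem}

\begin{theorem} \label{th:converse}
Let $s \ge 5$. Every signed digraph $D$ with $k^+ > h(m)$ satisfies
\[
	\phi(D,s) \ge m \left\lfloor \frac{s-1}{4} \right\rfloor + 1.
\]
Consequently, for fixed $s \ge 5$, $\phi(D,s)$ is bounded on a class of signed digraphs if and only if $k^+$ is.
\end{theorem}

\begin{proof}
Construct a digraph $D'$ by replacing each positive arc of $D$ by a path of length four, each negative arc by a path of length three, and each arc of sign $0$ by one path of each kind. All internal vertices are new. Every cycle of $D'$ comes from a cycle of $D$, and a cycle of $D$ is non-negative if and only if it gives rise to some even cycle of $D'$.

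Suppose that a set $S$ meets all even cycles of $D'$. Replacing each new vertex of $S$ by the head of the corresponding arc gives a set meeting all non-negative cycles of $D$. Hence $|S| \ge k^+ > h(m)$. By Theorem \ref{th:GKKW}, $D'$ has $m$ even cycles with no vertex on more than four, and these come from a $4$-packing of $D$ of length $m$. Repeating it $\lfloor (s-1)/4 \rfloor$ times gives an $(s-1)$-packing, and Theorem \ref{th:packing} applies. The last assertion follows from this bound and \eqref{eq:old}.
\end{proof}

In applications, one often wants every observed interaction to be present in the model. Two spare letters achieve this; the unsigned version of this device appears in \cite{GRF16}.

\begin{corollary} \label{cor:exact}
If $s \ge 7$ and $k^+ > h(m)$, then some network over $s$ letters whose interaction graph is exactly $D$ has more than $m$ fixed points.
\end{corollary}

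\begin{proof}
By Theorem \ref{th:converse}, there is a network $f$ on $D$ over the letters $1,\dots,s-2$ with more than $m$ fixed points. For $x \in [s]^V$, let $\bar{x}$ be obtained by replacing $0$ by $1$ and $s-1$ by $s-2$. Set $f'_i(x) = s-1$ if $N(i) \ne \emptyset$ and
\[
	x_j = s-1 \text{ on } N^+(i), \qquad x_j = 0 \text{ on } N^-(i), \qquad x_j \in \{0,s-1\} \text{ on } N^0(i).
\]
Otherwise set $f'_i(x) = f_i(\bar{x})$. Then $f' \in F(D,s)$ and $\Fix(f) \subseteq \Fix(f')$. In a state where $f'_i = s-1$, changing the letter of any $j \in N(i)$ to $1$ lowers $f'_i$, so every arc is essential. If $j \in N^0(i)$, both $x_j = 0$ and $x_j = s-1$ give the value $s-1$, so this dependence is not monotone.
\end{proof}

The number five comes only from the number four in Theorem \ref{th:GKKW}. By Theorem \ref{th:packing}, the same statement with two in place of four would give a positive answer to the next question.

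\begin{question}
Does the equivalence in Theorem \ref{th:converse} hold for $s = 3$ and $s=4$?
\end{question}

\section{Functions defined over twisted cylinders} \label{sec:cylinder}

This section shows that Theorem \ref{th:converse} has no Boolean analogue. It does not use Theorem \ref{th:GKKW}.

\begin{theorem} \label{th:boolean}
For every integer $r \ge 1$, there is a unate digraph $D$, without loops and with in-degrees at most two, such that $g(D,2) = 1$ and $g(D,s) \ge r$ for all $s \ge 3$. In particular, $k^+ \ge r$.
\end{theorem}

\subsection{Definition and the Boolean case}

\begin{definition}[Twisted cylinder]
Let $k \ge 2$ and $\ell \ge 1$. The signed digraph $T(k,\ell)$ has a vertex $(t,i)$ for each {\em layer} $t \in \Z/3\ell\Z$ and each {\em row} $i \in \{1,\dots,k\}$. It has all the arcs $(t,i) \to (t+1,i)$, together with
\begin{align*}
	&(t,i+1) \to (t+1,i) \text{ for } 1 \le i < k && \text{if } t \equiv 0 \pmod 3,\\
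	&(t,i) \to (t+1,i+1) \text{ for } 1 \le i < k && \text{if } t \equiv 1 \pmod 3,\\
	&(t,1) \to (t+1,2) \text{ and } (t,2) \to (t+1,1) && \text{if } t \equiv 2 \pmod 3.
\end{align*}
The arcs entering layer $0$ are negative and all others are positive. The three steps from a layer $3b$ to the layer $3b+3$ form a {\em block}.
\end{definition}

Disjoint paths can cross only in the first two rows. The next proof exploits this, in the spirit of the sign-change arguments for cyclic feedback systems \cite{MS90}.

\begin{proposition} \label{prop:two}
Every Boolean network on $T(k,\ell)$ has at most two fixed points.
\end{proposition}

\begin{proof}
A {\em ray} is a map $P$ from the integers $t \le 0$ to the rows such that $(t-1,P(t-1)) \to (t,P(t))$ is always an arc, layers being read modulo $3\ell$. Two rays are {\em disjoint} if they differ at every $t$. We first observe:
\begin{itemize}
	\item[$(*)$] If $P$ and $Q$ are disjoint rays and $P - Q$ changes sign between $t-1$ and $t$, then both rays are in rows $1$ and $2$ at both times.
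\end{itemize}
Indeed, in a step of one of the first two kinds, $P - Q$ changes by at most one. A step of the third kind fixes each row $i \ge 3$ and preserves the pair of rows $\{1,2\}$.

For distinct fixed points $x,y$ and $t \in \Z$, let
\[
	d_{xy}(t,i) = (-1)^{\lfloor t/(3\ell) \rfloor} \big(x_{(t,i)} - y_{(t,i)}\big).
\]
Then $d_{xy}(t - 3\ell,i) = -d_{xy}(t,i)$, so $d_{xy}(t,i) > 0$ for some $i$ and some $t \ge 0$. By \eqref{eq:support}, whenever $d_{xy}(t,i) > 0$ there is an arc $(t-1,j) \to (t,i)$ with $d_{xy}(t-1,j) > 0$. Hence there is a ray $P_{xy}$ along which $d_{xy} > 0$.

Suppose that $x,y,z$ are distinct fixed points. The functions $d_{xy}$, $d_{yz}$, $d_{zx}$ take values in $\{-1,0,1\}$ and sum to zero, so no two of them are positive at the same place. Thus $P_{xy}$, $P_{yz}$, $P_{zx}$ are pairwise disjoint. Say that $P = P_{xy}$ is the largest of the three at $t=0$. The largest of three distinct rows is at least $3$. So by $(*)$ and backward induction, $P$ is the largest at all times and $P(t) \ge 3$ for all $t \le 0$.

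Now $Q(t) = P(t-3\ell)$ is a ray along which $d_{xy} < 0$, so it is disjoint from $P$. By $(*)$, the sign of $P - Q$ is constant. The infinite sequence $P(0), P(-3\ell), P(-6\ell), \dots$ is therefore strictly monotone, which is impossible.
\end{proof}

\subsection{Three or more letters}

For small alphabets we use Theorem \ref{th:packing}.

\begin{proposition} \label{prop:three}
If $k \ge 2m$ and $\ell \ge 8m^2$, then $T(k,\ell)$ has a $2$-packing of length $m$. Hence $\phi(T(k,\ell),s) > m$ for all $s \ge 3$.
\end{proposition}

\begin{proof}
Put tokens $1,\dots,2m$ in the corresponding rows of layer $0$ and move them once around the cylinder. In one block, while all other tokens keep their rows, we can do either of the following.
\begin{enumerate}
	\item[(a)] Exchange the tokens in rows $i$ and $i+1$ using the first two steps. They share one vertex.
	\item[(b)] Exchange the tokens in rows $1$ and $2$ using the third step. They share no vertex.
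\end{enumerate}
For $a = 1,\dots,m$ in turn, use (a) to bring token $2a-1$ to row $1$ and then token $2a$ to row $2$. Apply (b), and then perform the same row exchanges of type (a) in reverse order. This takes $8(a-1)+1$ blocks. It interchanges tokens $2a-1$ and $2a$, which never meet, and returns the other tokens to their rows. In the remaining blocks, all tokens keep their rows.

The trajectories of tokens $2a-1$ and $2a$ together form a cycle with exactly two negative arcs. No vertex is visited by more than two tokens.
\end{proof}

For large alphabets we use linear functions. Consider vectors $q = (q_1,\dots,q_r) \in \Q^r$, with the convention $q_0 = q_{r+1} = 0$. A {\bf move} is one of the following linear maps, each of which changes a single coordinate:
\begin{itemize}
	\item a {\em slide} $q_i \mapsto (1-\theta) q_i + \theta q_j$, where $1 \le i \le r$, $j = i \pm 1$, and $0 < \theta < 1$ is rational;
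	\item the {\em flip} $q_1 \mapsto q_2 - q_1$.
\end{itemize}

\begin{lemma} \label{lem:moves}
Every element of $\GL_r(\Q)$ is a positive rational multiple of a product of moves.
\end{lemma}

\begin{proof}
Let $\Gamma \subseteq \GL_r(\Q)$ be the monoid of all such multiples. We use induction on $r$. For $r=1$ the flip is $q_1 \mapsto -q_1$ and the result is clear. Let $r \ge 2$, and let $\Lambda$ consist of the elements of $\Gamma$ that leave $q_r$ unchanged. Setting $q_r = 1$, we view $\Lambda$ as a monoid of affine maps of $\Q^{r-1}$. Let $L$ be the monoid of their linear parts.

We first show that $L = \GL_{r-1}(\Q)$. The moves acting on $q_1,\dots,q_{r-1}$ lie in $\Lambda$, and their linear parts are all the moves in dimension $r-1$. For rational $\mu > 1$, the slide $q_r \mapsto q_r/\mu$ followed by multiplication by $\mu$ shows that $\mu I \in L$. Let $H$ be the slide $q_1 \mapsto q_1/2$ in dimension $r-1$. By induction, $H^{-1} = \nu \Pi$ for some rational $\nu > 0$ and some product of moves $\Pi$. As $|\det \Pi| \le 1$ and $\det H^{-1} = 2$, we have $\nu > 1$. Since $\nu^{-1} I = \Pi H \in L$, the monoid $L$ contains all positive scalars. The claim now follows from the induction hypothesis.

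Next we show that $\Lambda$ is the whole affine group. Let $\sigma \in \Lambda$ have linear part $-I$. It is the reflection in some point $o$, so $\sigma \tau \sigma = \tau^{-1}$ for every translation $\tau$. For every $\alpha \in \Lambda$ there is $\beta \in \Lambda$ such that $\tau = \alpha\beta$ is a translation, and then $\alpha^{-1} = \beta \sigma \tau \sigma \in \Lambda$. So $\Lambda$ is a group. A point fixed by all the slides in $\Lambda$ would satisfy $0 = q_1 = \dots = q_r = 1$, so some $\alpha \in \Lambda$ moves $o$. Then $\alpha \sigma \alpha^{-1} \sigma$ is a non-zero translation, and its conjugates in $\Lambda$ are all the non-zero translations. This proves the claim.

Thus $\Gamma$ contains every invertible map that leaves $q_r$ unchanged. Using scalars, it contains $q_r \mapsto 2q_r$, and composing with a slide gives $q_r \mapsto q_r + q_{r-1}$. Conjugating by $\GL_{r-1}(\Q)$ gives $q_r \mapsto q_r + \theta q_j$ for all $j < r$ and all rational $\theta \ne 0$. So $\Gamma$ contains all elementary transvections and all maps $q_1 \mapsto \theta q_1$ with $\theta \ne 0$. Every invertible matrix is a product of these.
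\end{proof}

\begin{proposition} \label{prop:linear}
For every $r \ge 1$ there are positive integers $\ell_0$ and $K$ such that
\[
	\phi(T(k,\ell),s) \ge \left( \frac{s}{2K} \right)^r \qquad \text{for all } k \ge r+1,\ \ell \ge \ell_0,\ s \ge 2.
\]
\end{proposition}

\begin{proof}
Represent $q \in \Q^r$ on a layer by writing $p_i = q_i - q_{i-1}$ in row $i$ for $1 \le i \le r+1$, and $0$ in the other rows. The slides of $q_i$ towards $q_{i-1}$ and towards $q_{i+1}$ act on $(p_i,p_{i+1})$ by
\[
	(p_i,p_{i+1}) \mapsto \big((1-\theta)p_i,\ p_{i+1} + \theta p_i\big)
	\quad \text{and} \quad
	(p_i,p_{i+1}) \mapsto \big(p_i + \theta p_{i+1},\ (1-\theta)p_{i+1}\big)
\]
respectively, while the flip exchanges $p_1$ and $p_2$. So each move, and each multiplication by a positive scalar, is computed by one block with non-negative weights on its arcs.

By Lemma \ref{lem:moves}, some number $\ell_0$ of blocks computes $q \mapsto -q$. Let the other blocks compute the identity. Start from $q$ on layer $0$ and propagate. The negative signs on the last step turn $-q$ back into $q$. We thus obtain weights $w \ge 0$ and an injective linear map $u : \Q^r \to \Q^V$ such that
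\begin{equation} \label{eq:linear}
	u_v(q) = \sum_{v' \in N(v)} \lambda(v',v)\, w(v',v)\, u_{v'}(q) \qquad \text{for every vertex } v.
\end{equation}
The forms $u_v$ come from a finite list which does not depend on $k$ or $\ell$. After multiplying $u$ by a common denominator, we may assume that they have integer coefficients and that $|u_v(q)| \le K \max_i |q_i|$, where the integer $K$ depends only on $r$.

Let $e = \lfloor (s-1)/2 \rfloor$. The vectors $u(q) + (e,\dots,e)$, where $q \in \Z^r$ and $\max_i |q_i| \le e/K$, lie in $[s]^V$. By \eqref{eq:linear}, they satisfy the condition of Lemma \ref{lem:pairs}. Their number is $(2\lfloor e/K \rfloor + 1)^r \ge ((e+1)/K)^r \ge (s/(2K))^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:boolean}]
Take $\ell_0$ and $K$ from Proposition \ref{prop:linear} applied to $r+1$. Let $m = (2K)^r$ and $D = T(k,\ell)$, with $k \ge \max\{r+2, 2m\}$ and $\ell \ge \max\{\ell_0, 8m^2\}$, and if necessary enlarge $k$ and $\ell$ so that Proposition \ref{prop:three} also applies to $m' = s_0^r$, where $s_0 = 2Km = (2K)^{r+1}$. For $s \ge s_0$, Proposition \ref{prop:linear} gives $\phi(D,s) \ge s^{r+1}/s_0 \ge s^r$. For $3 \le s \le s_0$, Proposition \ref{prop:three} gives $\phi(D,s) > m' \ge s^r$. Finally, $D$ has a positive cycle, so $g(D,2) = 1$ by \eqref{eq:old} and Proposition \ref{prop:two}.
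\end{proof}

\section{Positive digraphs over large alphabets} \label{sec:positive}

\subsection{Differences between fixed points}

We show that a large set of fixed points contains differences whose sizes are well separated in every coordinate and which can be approximately added together. The nested sets in the proof are modelled on Szemer\'edi's cube lemma \cite{Sze69}.

Given vectors $w^1,\dots,w^m \in \N^V$, an index $a$, and a set $B$ of indices other than $a$, let
\[
	W(a,B) = \big\{ i \in V : w^a_i > \max_{b \in B} w^b_i \big\},
\]
where the maximum over the empty set is $0$. We write $W(a)$ when $B$ consists of all the indices other than $a$. The sets $W(1),\dots,W(m)$ are pairwise disjoint.

\begin{lemma} \label{lem:cube}
Let $D$ be a positive digraph on $n$ vertices. Let $U_1,\dots,U_m$ be sets of $r$ vertices such that, for each $a$, there are no two disjoint cycles avoiding $U_a$. Suppose that
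\[
	\phi(D,s) \ge R^m s^r, \qquad \text{where } R = 2(8m^2+1)^{nm} (2 + \log_2 s)^n.
\]
Then there are non-zero vectors $w^1,\dots,w^m \in \N^V$ such that
\begin{enumerate}
	\item[(i)] $w^a$ vanishes on $U_a$;
	\item[(ii)] for each $i$, the non-zero numbers among $w^1_i,\dots,w^m_i$ are distinct;
	\item[(iii)] every set $W(a,B)$ is supported.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_0$ be the set of fixed points of an optimal network. We construct sets $Z_0 \supseteq Z_1 \supseteq \dots \supseteq Z_m$ with $|Z_a| \ge R^{m-a} s^r$, and non-zero vectors $w^a$ satisfying (i), such that
\begin{itemize}
	\item[(A)] every $x \in Z_a$ has an {\em $a$-step}, that is, a state $x' \in Z_{a-1}$ with $w^a \le x - x' \le 2w^a$;
	\item[(B)] if $a \ne b$ and $w^a_i, w^b_i$ are non-zero, then the larger is more than $2m$ times the smaller.
\end{itemize}

Suppose that $Z_{a-1}$ and $w^1,\dots,w^{a-1}$ have been found. Colour each $x \in Z_{a-1}$ by the list of residues
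\[
	\left\lfloor 2m x_i / w^b_i \right\rfloor \bmod (8m^2+1), \qquad \text{for all $b < a$ and all $i$ with } w^b_i \ne 0.
\]
Let $Y$ be a largest colour class, so that $|Y| \ge (8m^2+1)^{-nm} |Z_{a-1}| \ge 2s^r$. For $x,x' \in Y$, the corresponding integer parts are equal or differ by at least $8m^2+1$. Hence, for these $b$ and $i$,
\begin{equation} \label{eq:window}
	|x_i - x'_i| < \frac{w^b_i}{2m} \qquad \text{or} \qquad |x_i - x'_i| > 4m\, w^b_i.
\end{equation}
Two fixed points that agree on $U_a$ are comparable, by the hypothesis on $U_a$. Grouping the elements of $Y$ by their restriction to $U_a$ therefore splits $Y$ into at most $s^r$ chains. At least half of the states $x \in Y$ have a predecessor $x'$ in their chain. For each of these, round every non-zero coordinate of $x - x'$ down to a power of two. There are at most $(2+\log_2 s)^n$ possible outcomes. Let $w^a$ be the most frequent one, and let $Z_a$ be the set of states $x$ giving it. Then $|Z_a| \ge |Z_{a-1}|/R$, properties (i) and (A) hold, and (B) follows from \eqref{eq:window}. This completes the construction, and (B) implies (ii).

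To prove (iii), fix $y \in Z_m$ and let $x$ be an $a$-step of $y$. Let $z$ be obtained from $y$ by taking a $b$-step for each $b \in B$, in decreasing order of $b$. This is possible because the sets $Z_b$ are nested. With $\mu_i = \max_{b \in B} w^b_i$, we have
\[
	w^a_i \le y_i - x_i \le 2w^a_i \qquad \text{and} \qquad \mu_i \le y_i - z_i \le 2m\mu_i.
\]
If $w^a_i > \mu_i$, then $w^a_i > 2m\mu_i$ by (B), so $z_i > x_i$. If $w^a_i \le \mu_i$, then $2w^a_i \le \mu_i$ by (B), so $z_i \le x_i$. Hence $W(a,B) = \{i : z_i > x_i\}$, which is supported because $x$ and $z$ are fixed points.
\end{proof}

\subsection{The positive clique and the feedback bound}

It is shown in \cite{GRR15} that $n-3 \le \limsup_{s \to \infty} g(K_n^+,s) \le n-2$ for $n \ge 4$, and that the limit is $n-2$ when $n=4$. From five vertices onwards, the lower value is the correct one.

\begin{theorem} \label{th:clique}
There is an absolute constant $C$ such that, for all $n \ge 5$ and $s \ge 2$,
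\[
	n^{-6} s^{n-3} \le \phi(K_n^+,s) \le C s^{n-3} (\log_2 s)^{50}.
\]
In particular, $\lim_{s \to \infty} g(K_n^+,s) = n-3$ for all $n \ge 5$.
\end{theorem}

\begin{proof}
Let $V = [n]$. The lower bound is due to \cite{GRR15}; we recall the argument. The triple $(\sum x_i, \sum i x_i, \sum i^2 x_i)$ takes at most $n^6 s^3$ values on $[s]^n$. Suppose that $x$ and $y$ give the same triple and that $x \le_j y$. Then $\sum_i (i-j)^2 (y_i - x_i)$ vanishes and has no negative term. So $x_i = y_i$ for $i \ne j$, and hence $x = y$. Lemma \ref{lem:pairs} now applies to the states giving the most frequent triple.

For the upper bound, freezing $n-5$ coordinates shows that $\phi(K_n^+,s) \le s^{n-5} \phi(K_5^+,s)$, so let $n=5$. Let $U_1,\dots,U_{10}$ be all the pairs of vertices. There are no two disjoint cycles on three vertices. It therefore suffices to show that the conclusion of Lemma \ref{lem:cube} is impossible, for then $\phi(K_5^+,s) < R^{10} s^2$.

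Suppose that the vectors $w^a$ exist. As there are no loops, no set $W(a,B)$ is a singleton. In particular, the support $S_a = W(a,\emptyset)$ of $w^a$ consists of two or three vertices of the triple $V \setminus U_a$. Let $b$ and $c$ be the indices of the triples $\{0,1,4\}$ and $\{0,2,4\}$. We claim that, after renaming the vertices, the vertex $4$ belongs to neither $S_b$ nor $S_c$.

This is clear if some vertex lies in no support. Otherwise, by (ii), the non-empty sets $W(a)$ partition the five vertices into parts of size two or three. So one part has size three, say $W(a) = S_a = \{0,1,2\}$. Then $W(b,\{a\}) = S_b \cap \{4\}$, and this set must be empty. The same holds for $c$, which proves the claim.

Therefore $S_b = \{0,1\}$ and $S_c = \{0,2\}$. By (ii) and symmetry, we may assume that $w^b_0 < w^c_0$. Then $W(b,\{c\}) = \{1\}$, a contradiction.
\end{proof}

Gadouleau, Richard and Fanchon \cite{GRF16} proved that a positive digraph attains the feedback bound exactly, over some alphabet, only if $c^+ = k^+$. In the language of network coding, non-decreasing functions solve only the instances that routing solves. Over large alphabets, they cannot even come close to solving the others.

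\begin{theorem} \label{th:gap}
If $D$ is positive and $c^+ < k^+$, then $\limsup_{s \to \infty} g(D,s) \le k^+ - 1$.
\end{theorem}

\begin{proof}
Let $m = k^+$ and let $U = \{u_1,\dots,u_m\}$ meet all cycles. Every cycle avoiding $U_a = U \setminus \{u_a\}$ contains $u_a$. If the conclusion fails, then Lemma \ref{lem:cube} applies to these sets, with $r = m-1$, for some large $s$. The support of $w^a$ is non-empty, supported and disjoint from $U_a$, so it contains $u_a$. All the other vectors vanish at $u_a$, and hence $u_a \in W(a)$. Thus $W(1),\dots,W(m)$ are disjoint non-empty supported sets, and $c^+ \ge m$, a contradiction.
\end{proof}

\begin{example}
If $D$ is positive and $k^+ = c^+ + 1$, then $g(D,s)$ tends to $c^+$. For the undirected pentagon with positive signs the limit is thus $2$, whereas it is $5/2$ without signs \cite{CM11}.
\end{example}

\section{Comparison between alphabets} \label{sec:comparison}

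Call two parameters {\em equivalent} on a family of signed digraphs if they are bounded on the same subfamilies. On unsigned digraphs and on positive digraphs, \eqref{eq:old} and \cite{RRST96} show that $c^+$, $k^+$ and all the guessing numbers $g(D,s)$ are equivalent, so the choice of alphabet makes no qualitative difference.

For general signed digraphs it does. By Theorem \ref{th:converse}, each of $g(D,5), g(D,6), \dots$ is equivalent to $k^+$. By Theorem \ref{th:boolean}, $g(D,2)$ is equivalent neither to $k^+$ nor to $g(D,s)$ for any $s \ge 3$, even on unate digraphs with in-degrees at most two.

The equivalence in Theorem \ref{th:converse} is not uniform in $s$. The number of fixed points it provides grows linearly with $s$, so the resulting bound on $g(D,s)$ tends to $1$. Proposition \ref{prop:linear} recovers a uniform bound for twisted cylinders, but we have no such construction in general. We also leave open Question 1 of \cite{GRR15}, which asks whether $g(D,s)$ converges for every signed digraph.

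\begin{question}
Is $\liminf_{s \to \infty} g(D,s)$ equivalent to $k^+$ on all signed digraphs?
\end{question}

\end{document}
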